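\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vopt}{\hat v_{best}}
\newcommand{\aTD}{\alpha_{TD}}
\newcommand{\aBR}{\alpha_{BR}}

\title{Temporal Difference, Bellman Residual, or a mixture?\\
The minimax oblique projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{scherrer} showed that the Temporal Difference fixed point (TD) and the Bellman Residual minimizer (BR) are oblique projections of the value function, and bounded their errors by the norms of these projections. We determine which projection has the best guarantee. For every discount factor $\gamma$ and every level $\kappa$ of mismatch between the weighting distribution and the dynamics, we compute the exact worst-case error amplification of TD, of BR, and of the best method based on the second moments that they use. There are three regimes, with explicit thresholds. TD is optimal for small mismatch and BR for large mismatch. In between, an explicit mixture is optimal and strictly better than both. Its factor can be of order $(1-\gamma)^{-1/2}$ while that of BR exceeds $(1-\gamma)^{-1}$ and that of TD is infinite. From the first threshold on, no method based on double samples of features and noisy rewards does better. Finally, we give a choice of mixture that does not require $\kappa$ and is always within a factor $\sqrt2$ of the optimum.
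\end{abstract}

\section*{Introduction}

We study the linear approximation of the value of a fixed policy in a Markov Decision Process (MDP). The {\bf Temporal Difference fixed point} (TD) has a good guarantee when states are weighted by a stationary distribution, and can be arbitrarily bad otherwise. The {\bf Bellman Residual minimizer} (BR) always has a guarantee, but it is weaker in the stationary case. \citet{scherrer} placed both in one family of oblique projections, indexed by a direction $X$, and proved a tight error bound for each given $X$. That result does not say how small the bound can be made with the data that TD and BR use, nor which $X$ achieves this. We answer both questions exactly, in the minimax sense.

Section~\ref{framework} introduces the methods and the measure of mismatch. Section~\ref{examples} gives two examples on a two-state chain. Section~\ref{stability} proves an inequality valid for all mixtures of TD and BR, and computes the exact worst case of these two methods. Section~\ref{main} contains our main results, namely the optimal projection, the matching lower bound and a parameter-free version, and compares them with earlier work. Section~\ref{numbers} illustrates the size of the gain.

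\section{Framework and Notations}
\label{framework}

\paragraph{The model}
There are $N$ states, a stochastic matrix $P$, a mean reward $r\in\R^N$ and a discount factor $\gamma\in(0,1)$. The {\bf value} is $v=L^{-1}r$, where $L=I-\gamma P$. States are weighted by a distribution $\xi>0$, and $\Xi=\mathrm{diag}(\xi)$. A prime denotes transposition. Unless indicated otherwise, norms, orthogonality and adjoints $M^*$ refer to $\ip{x}{y}=x'\Xi y$.

\paragraph{Approximation scheme}
The $N\times m$ {\bf feature} matrix $\Phi$ has independent columns, with $m<N$. Its rows are the $\phi(i)'$ and its range is $S$. We write $\vopt$ for the orthogonal projection of $v$ onto $S$. Given an $N\times m$ matrix $X$ with $X'L\Phi$ invertible, let
\[
\hat v_X=\Phi(X'L\Phi)^{-1}X'r .
\]
Propositions 2 and 3 of \citet{scherrer} state that TD and BR correspond to $X_{TD}=\Xi\Phi$ and $X_{BR}=\Xi L\Phi$, that $\hat v_X$ is the image of $v$ under the oblique projection $\Pi_{L'X}=\Phi(X'L\Phi)^{-1}X'L$, and that
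\begin{equation}
\label{old}
\|v-\hat v_X\|\le\|\Pi_{L'X}\|\,\|v-\vopt\| .
\end{equation}
The constant in \eqref{old} is the smallest one valid for all rewards.

\paragraph{Mismatch}
We say that a problem has {\bf mismatch at most} $\kappa\ge1$ if there is a symmetric matrix $Q$ with
\begin{equation}
\label{mismatch}
\Xi\preceq Q\preceq\kappa\,\Xi,\qquad P'QP\preceq Q .
\end{equation}
The main case is that of a chain with a stationary distribution $\mu>0$. By Jensen's inequality, a multiple of $\mathrm{diag}(\mu)$ then satisfies \eqref{mismatch} as soon as
\begin{equation}
\label{ratio}
\frac{\max_i\mu_i/\xi_i}{\min_i\mu_i/\xi_i}\le\kappa .
\end{equation}
In particular, on-policy problems have $\kappa=1$. Our upper bounds only use \eqref{mismatch} and all our examples satisfy \eqref{ratio}, so the results hold under either definition. Under \eqref{mismatch}, every problem has a finite mismatch. Indeed the powers of $P$ are bounded, so $P$ is similar to the direct sum of an orthogonal matrix and a strict contraction.

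The {\bf factor} of a method at $(\gamma,\kappa)$ is the smallest $\alpha$ such that its output $\hat v$ is well defined and satisfies $\|v-\hat v\|\le\alpha\|v-\vopt\|$ on all problems $(P,r,\xi,\Phi)$, of all sizes, with mismatch at most $\kappa$. It is infinite if there is no such $\alpha$.

\paragraph{Mixtures of TD and BR}
Following \citet{baird} and \citet{johns}, we consider the directions
\[
X_t=(1-t)X_{TD}+\frac{t}{1-\gamma}X_{BR},\qquad t\in[0,1],
\]
and write $\hat v_t=\hat v_{X_t}$. We compare them with two much larger classes of methods.

A {\bf moment method} is an arbitrary map from $\gamma$, $\kappa$ and the Gram matrix of the columns of $(\Phi,P\Phi,r)$ to a weight vector $w$. Its output is $\Phi w$. This covers TD, BR, their mixtures, their regularized versions, and every rule that selects among these from the same moments.

A {\bf double-sampling method} may use the entire law of
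\[
\big(\phi(i),R_1,\phi(j_1),R_2,\phi(j_2)\big).
\]
Here $i\sim\xi$ and, given $i$, the two successors $j_1,j_2$ and the two rewards $R_1,R_2$ are drawn independently, the rewards having mean $r(i)$. For such methods, the worst case is also taken over bounded reward distributions. This law determines the Gram matrix, so every moment method is a double-sampling method.

\paragraph{Constants}
Throughout the paper,
\[
a=\frac{2\gamma}{1-\gamma},\qquad \ell=1+a=\frac{1+\gamma}{1-\gamma},\qquad
\tau=\frac{\kappa-1}{2\sqrt\kappa},\qquad \delta=\frac{\kappa-1}{\kappa+1},\qquad K=a\tau .
\]
Note that $\delta^2=(1-\delta^2)\tau^2$. The two thresholds are
\[
\kappa_1=\frac{1+\sqrt{1-\gamma^2}}{\gamma},\qquad
\kappa_2=\frac{(1+\sqrt{1+\gamma})^2}{\gamma}.
\]
The quantity $K^2$ increases with $\kappa$. It equals $a$ at $\kappa_1$ and $a+a\ell=\ell^2-1$ at $\kappa_2$. The three factors that will appear are
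\[
\aTD=\frac{\kappa_1^2+\kappa}{\kappa_1^2-\kappa},\qquad
\alpha_0=\sqrt{1+K^2},\qquad
\aBR=\frac{1+K^2+\ell^2}{2\ell},
\]
with the convention $\aTD=\infty$ for $\kappa\ge\kappa_1^2$. We also write $s=\sqrt{1-\gamma^2}$ and $\rho=1/\kappa_1$, so that $\gamma\rho=1-s$ and $\gamma=\rho(1+s)=2\rho/(1+\rho^2)$. Finally, let
\[
A=\frac{I+P}{2},\qquad B=\frac{I-P}{2},\qquad \Lambda=\frac{L}{1-\gamma}=I+aB .
\]

\section{Two examples on a two-state chain}
\label{examples}

Let $P$ exchange two states, and let $\xi^0=(1,\kappa)/(1+\kappa)$. The uniform distribution is stationary, so \eqref{ratio} holds. The vectors $o_1=(1,1)'$ and $o_2=(\sqrt\kappa,-1/\sqrt\kappa)'$ are orthonormal, with $Bo_1=0$ and $Bo_2=o_2-\tau o_1$. In this basis,
\begin{equation}
\label{triang}
\Lambda=\begin{pmatrix}1&-K\\0&\ell\end{pmatrix}.
\end{equation}
We specify a problem by one feature $\phi$ and by its value $v$, the reward being $r=Lv$. We call $\|v\|/\|v-\vopt\|$ the {\bf ratio} of the problem. It is the reciprocal of the sine of the angle between $v$ and $\phi$, and it is the amplification incurred by a method that returns $0$.

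\paragraph{Example 1}
Take $\phi=o_1$ and $v=Ko_1+o_2$. The reward is a multiple of $o_2$, hence orthogonal to $\phi=P\phi$. All mixtures return $0$, and the ratio is $\alpha_0$.

\paragraph{Example 2}
We now choose the feature against one method at a time. Against TD, take
\[
\phi=(\kappa\rho,1)',\qquad v=(1,\rho)',\qquad\text{so that}\quad r=s(1,-\rho)' .
\]
Then $r\perp\phi$, so $0$ solves the TD equation. For $\kappa<\kappa_1^2$ the ratio is
\[
\frac{\|v\|\|r\|}{\ip{v}{r}}=\frac{1+\kappa\rho^2}{1-\kappa\rho^2}=\aTD .
\]
For $\kappa=\kappa_1^2$, the feature is a multiple of $v$. Then $\ip{\phi}{L\phi}=0$ and TD is not well defined.

Against BR, let $\sigma_1\ge\sigma_2$ be the singular values of $\Lambda$. Let $(n_1,n_2)$ be a corresponding orthonormal basis of right singular vectors, oriented like $(o_1,o_2)$. By \eqref{triang}, $\sigma_1\sigma_2=\ell$ and $\sigma_1^2+\sigma_2^2=1+K^2+\ell^2$. Take either of the pairs
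\begin{equation}
\label{brpair}
\phi^\pm=\sigma_2n_1\mp\sigma_1n_2,\qquad v^\pm=\sigma_2n_1\pm\sigma_1n_2 ,
\end{equation}
which are the classical extremal pairs of Wielandt's inequality. Since $\Lambda\phi^\pm\perp\Lambda v^\pm$, BR returns $0$. The ratio is $(\sigma_1^2+\sigma_2^2)/(2\sigma_1\sigma_2)=\aBR$.

\section{An Inequality for Mixtures, and Stability}
\label{stability}

Since $X_t=\Xi(I+taB)\Phi$, the vector $\hat v_t\in S$ is characterized by
\begin{equation}
\label{galerkin}
\ip{u}{M_t(v-\hat v_t)}=0\quad\text{for all }u\in S,
\qquad\text{where } M_t=(I+taB)^*(I+aB).
\end{equation}
The matrix $M_t$ is invertible because $P$ has spectral radius one. The following standard Galerkin argument reduces an error bound to a bound on the angle of an operator, in the sense of \citet{gustafson}.

\begin{lemma}
\label{angle}
Suppose that $\alpha\ge1$ and $\|M_t^*u\|\le\alpha\ip{u}{M_tu}$ for all unit vectors $u\in S$. Then $\hat v_t$ is well defined and $\|v-\hat v_t\|\le\alpha\|v-\vopt\|$.
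\end{lemma}
\begin{proof}
The hypothesis gives $\ip{u}{M_tu}>0$ on $S\setminus\{0\}$, so \eqref{galerkin} has a unique solution. Write $e=v-\vopt$ and $\hat v_t-\vopt=cu$, with $c\ge0$ and $u$ a unit vector of $S$. Let $D=\ip{u}{M_tu}$. By \eqref{galerkin} and $e\perp u$,
\[
cD=\ip{M_t^*u-Du}{e}\le\sqrt{\|M_t^*u\|^2-D^2}\;\|e\|\le D\sqrt{\alpha^2-1}\;\|e\| .
\]
Hence $\|v-\hat v_t\|^2=\|e\|^2+c^2\le\alpha^2\|e\|^2$.
\end{proof}

Assumption \eqref{mismatch} will mostly be used through the self-adjoint matrix $G=\frac{2}{\kappa+1}\Xi^{-1}Q$ and the bilinear form $g(x,y)=\ip{Ax}{GBy}$, which need not be symmetric. They satisfy
\begin{equation}
\label{G}
\|G-I\|\le\delta,\qquad g(x,x)=\frac{x'Qx-x'P'QPx}{2(\kappa+1)}\ge0 .
\end{equation}
The next inequality is the technical core of the paper.

\begin{proposition}
\label{key}
Assume that the mismatch is at most $\kappa$, with $\kappa>1$. For $t\in[0,1]$, let
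\[
E_t=a(1+t\ell),\qquad \theta=\frac{t+E_t/K^2}{1+t}.
\]
Then for every unit vector $u\in\R^N$, with $D=\ip{u}{M_tu}$,
\begin{equation}
\label{keyineq}
\|M_t^*u\|^2\le 2D-1+K^2\big(1+2\theta(D-1)\big).
\end{equation}
\end{proposition}
\begin{proof}
Write $M=M_t$, $E=E_t$, $b=ta$, $d=t\ell$ and $\varepsilon=E/K^2$. Then
\[
E=a+b+ab=a(1+d),\qquad 1+b=(1-t)+d,\qquad \theta(a+b)=b+a\varepsilon .
\]
We show that for every $e\in\R^N$,
\[
F:=\|u\|^2+K^2\|e\|^2+2\theta\ip{u}{(M-I)u}+2\ip{u}{(M-I)e}\ge0 .
\]
The choice $e=-(M^*-I)u/K^2$ then gives $\|(M^*-I)u\|^2\le K^2(1+2\theta(D-1))$, which is \eqref{keyineq}.

\emph{Step 1: a change of variables.}
Let $p=Au$, $y=Bu$, $q=Ae$ and $z=Be$, so that $u=p+y$ and $e=q+z$. From $M-I=aB+bB^*+abB^*B$ we get
\begin{align*}
\ip{u}{(M-I)u}&=(a+b)\ip{p}{y}+E\|y\|^2,\\
\ip{u}{(M-I)e}&=a\ip{p}{z}+b\ip{q}{y}+E\ip{y}{z}.
\end{align*}
Therefore
\begin{align*}
F={}&\big[\|p\|^2+K^2\|q\|^2\big]+\big[(1+2\theta E)\|y\|^2+2E\ip{y}{z}+K^2\|z\|^2\big]\\
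&+2\big[(1+b+a\varepsilon)\ip{p}{y}+b\ip{q}{y}+a\ip{p}{z}+K^2\ip{q}{z}\big].
\end{align*}
Set $p_1=p-aq$, $p_2=p+a\tau^2q$, $\bar z=z+\varepsilon y$ and $h=1+(2\theta-\varepsilon)E$. Expanding shows that, bracket by bracket,
\begin{equation}
\label{F}
F=\big[\delta^2\|p_1\|^2+(1-\delta^2)\|p_2\|^2\big]+\big[h\|y\|^2+K^2\|\bar z\|^2\big]
+2\big[(1+b)\ip{p_1}{y}+a\ip{p_2}{\bar z}\big].
\end{equation}

\emph{Step 2: use of the mismatch.}
Since $K^2\varepsilon-ad=a$ and $a\varepsilon=(1+d)/\tau^2$,
\begin{align*}
d\ip{p_1}{Gy}+a\ip{p_2}{G\bar z}
&=(d+a\varepsilon)g(u,u)+a\,g(u,e)+a\,g(e,u)+K^2g(e,e)\\
&=g(Ke+u/\tau,\;Ke+u/\tau)+d(1+\tau^{-2})\,g(u,u)\ \ge\ 0 .
\end{align*}
As $\|G-I\|\le\delta$ and $1+b=(1-t)+d$, the last bracket of \eqref{F} is therefore at least
\[
-(1-t+\delta d)\|p_1\|\|y\|-a\delta\|p_2\|\|\bar z\| .
\]
We have $a\delta=K\sqrt{1-\delta^2}$. With $c=(1-t)/\delta+d$, it follows that
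\[
F\ge\big(\sqrt{1-\delta^2}\,\|p_2\|-K\|\bar z\|\big)^2+\big(\delta\|p_1\|-c\|y\|\big)^2+(h-c^2)\|y\|^2 .
\]

\emph{Step 3: $c^2\le h$.}
By the Cauchy--Schwarz inequality and $\delta^{-2}=1+\tau^{-2}$,
\[
c^2\le(1-t+d)\Big(\frac{1-t}{\delta^2}+d\Big)=(1+b)^2+\frac{(1-t)(1+b)}{\tau^2}.
\]
On the other hand,
\[
h=\Big(1+\frac{2tE}{1+t}\Big)+\frac{(1-t)E^2}{(1+t)a^2\tau^2}.
\]
The first term equals $1+2b+2b^2/(1+t)$, which is at least $(1+b)^2$. The second is at least $(1-t)(1+b)/\tau^2$, because $E\ge a(1+t)$ and $E\ge a(1+b)$.
\end{proof}

We can now show that Example 2 is the worst case of each method, over all chains and all feature spaces.

\begin{proposition}
\label{ends}
For all $\gamma\in(0,1)$ and $\kappa\ge1$, the factor of TD is $\aTD$ and the factor of BR is $\aBR$.
\end{proposition}
\begin{proof}
The lower bounds are given by Example 2. For TD with $\kappa>\kappa_1^2$, we use that a factor is nondecreasing in $\kappa$.

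For BR with $\kappa>1$, take $t=1$ in \eqref{keyineq}. Then $2\theta K^2=K^2+\ell^2-1$, so
\[
2\ell\|M_1^*u\|\le\|M_1^*u\|^2+\ell^2\le(1+K^2+\ell^2)D ,
\]
and Lemma~\ref{angle} applies with $\alpha=\aBR$. The case $\kappa=1$ follows by letting $\kappa$ decrease to $1$.

For TD with $\kappa<\kappa_1^2$, we use the classical M\"obius transform $C=(P-\rho I)(I-\rho P)^{-1}$. Writing $\|x\|_Q^2=x'Qx$, we have
\[
\|(I-\rho P)x\|_Q^2-\|(P-\rho I)x\|_Q^2=(1-\rho^2)\big(\|x\|_Q^2-\|Px\|_Q^2\big)\ge0 .
\]
Thus $\|C\|_Q\le1$ and $\|C^*\|=\|C\|\le\sqrt\kappa$. Moreover $sI-L=\gamma(P-\rho I)$ and $sI+L=(1+s)(I-\rho P)$, so $sI-L=\rho(sI+L)C$. For a unit vector $u$, this gives $\|su-L^*u\|^2\le\kappa\rho^2\|su+L^*u\|^2$, that is,
\[
2s(1+\kappa\rho^2)\ip{u}{Lu}\ge(1-\kappa\rho^2)\big(s^2+\|L^*u\|^2\big).
\]
The right-hand side is at least $2s(1-\kappa\rho^2)\|L^*u\|$. Since $M_0=L/(1-\gamma)$, Lemma~\ref{angle} applies with $\alpha=\aTD$.
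\end{proof}

At $\kappa=1$ we recover the bound $1/\sqrt{1-\gamma^2}$ of \citet{tvr97,tvr99}. More generally, TD has a guarantee exactly when $\kappa<\kappa_1^2$, or equivalently $\gamma<2\sqrt\kappa/(1+\kappa)$. It thus tolerates a mismatch $\kappa-1$ of order $\sqrt{1-\gamma}$. For comparison, \citet[Lemma 1]{overmars} prove stability when $\max_i(\xi'P)_i/\xi_i<2/\gamma-1$. Under \eqref{ratio} alone, this covers $\kappa-1$ of order $1-\gamma$.

\section{The minimax oblique projection}
\label{main}

Our main result identifies the best direction and the best factor for every $\gamma$ and $\kappa$.

\begin{proposition}
\label{mainprop}
For $\gamma\in(0,1)$ and $\kappa\ge1$, define
\[
(t^\star,\alpha^\star)=
\begin{cases}
\Big(0,\ \dfrac{\kappa_1^2+\kappa}{\kappa_1^2-\kappa}\Big)&\text{if }\kappa\le\kappa_1,\\[3mm]
\bigg(\dfrac{K^2-a}{a\ell},\ \sqrt{1+\dfrac{\gamma^2(\kappa-1)^2}{(1-\gamma)^2\kappa}}\,\bigg)&\text{if }\kappa_1\le\kappa\le\kappa_2,\\[4mm]
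\Big(1,\ \dfrac{2+\gamma^2(\kappa+1/\kappa)}{2(1-\gamma^2)}\Big)&\text{if }\kappa\ge\kappa_2,
\end{cases}
\]
so that $\alpha^\star$ is successively $\aTD$, $\alpha_0$ and $\aBR$.
\begin{enumerate}
\item[(1)] On every problem with mismatch at most $\kappa$, the mixture $\hat v_{t^\star}$ is well defined and
\[
\|v-\hat v_{t^\star}\|\le\alpha^\star\|v-\vopt\| .
\]
Equivalently, $\|\Pi_{L'X_{t^\star}}\|\le\alpha^\star$.
\item[(2)] No moment method has a factor smaller than $\alpha^\star$, even on problems with one feature and at most four states.
\item[(3)] If $\kappa=1$ or $\kappa\ge\kappa_1$, the same holds for all double-sampling methods. If $1<\kappa<\kappa_1$, their factor is at least $\alpha^\star/(1+\gamma)$.
\item[(4)] TD has factor $\alpha^\star$ if and only if $\kappa\le\kappa_1$. BR has factor $\alpha^\star$ if and only if $\kappa\ge\kappa_2$.
\end{enumerate}
\end{proposition}

\begin{proof}
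\emph{Part (1).} The two outer regimes follow from Proposition~\ref{ends}. In the middle regime, $t^\star\in[0,1]$ and $E_{t^\star}=K^2$, so $\theta=1$. Inequality \eqref{keyineq} becomes
\[
\|M_{t^\star}^*u\|^2\le(1+K^2)(2D-1).
\]
This forces $D\ge1/2$. Since $2D-1\le D^2$, Lemma~\ref{angle} applies with $\alpha=\alpha_0$.

\emph{Part (2).} It suffices to find a one-feature problem with ratio $\alpha^\star$ such that
\begin{equation}
\label{blind}
\ip{r}{\phi}=\ip{r}{P\phi}=0 .
\end{equation}
Indeed, the rewards $r$ and $-r$ then give the same Gram matrix, hence the same output $\hat v$, and one of the errors $\|v-\hat v\|$ and $\|-v-\hat v\|$ is at least $\|v\|$.

\smallskip
\emph{Case $\kappa_1\le\kappa\le\kappa_2$.} Example 1 is such a problem.

\smallskip
\emph{Case $\kappa<\kappa_1$.} Take four states, with $\xi$ proportional to $(1,\kappa,1,\kappa)$ and
\[
\phi=(\kappa\rho,\,1,\,\kappa\rho^2,\,\rho)',\qquad v=(1,\,\rho,\,\rho,\,\rho^2)' .
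\]
These are two proportional copies of the first pair of Example 2, so the ratio is $\aTD$. Let $P_0$ be the deterministic chain $1\leftrightarrow2$, $3\leftrightarrow4$, and let $P_1$ be the cycle $1\to3\to4\to2\to1$. Both map $v$ to $(\rho,1,\rho^2,\rho)'$. Every convex combination $P$ of them therefore gives the same reward $r=s(1,-\rho,\rho,-\rho^2)'$, which is orthogonal to $\phi$. Such a $P$ is doubly stochastic, so \eqref{ratio} holds. Up to a common positive constant,
\[
\ip{r}{P_0\phi}=(1+\rho^2)(1-\kappa^2\rho^2)>0,\qquad
\ip{r}{P_1\phi}=\rho^2(1-\kappa^2)\le0 .
\]
Hence some convex combination satisfies \eqref{blind}.

\smallskip
\emph{Case $\kappa>\kappa_2$.} We combine the two pairs \eqref{brpair}. By the polar decomposition, the matrix of $\Lambda$ in the basis $(n_1,n_2)$ is
\[
\begin{pmatrix}\sigma_1\cos\omega&-\sigma_2\sin\omega\\ \sigma_1\sin\omega&\sigma_2\cos\omega\end{pmatrix}
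\]
for some angle $\omega$. A rotation of the basis preserves the trace and the difference of the off-diagonal entries. So \eqref{triang} gives $(\sigma_1+\sigma_2)\cos\omega=\ell+1$ and $(\sigma_1+\sigma_2)\sin\omega=K$, and thus
\[
\ip{\phi^\pm}{\Lambda v^\pm}=-\ell\Big(\frac{\sigma_1-\sigma_2}{\sigma_1+\sigma_2}(\ell+1)\pm K\Big).
\]
As $(\sigma_1\pm\sigma_2)^2=K^2+(\ell\pm1)^2$, these two numbers have strictly opposite signs exactly when $K^2>\ell^2-1$, which is the case here. Choose weights $\pi_+,\pi_->0$ for which their weighted sum vanishes.

Let $U$ be the $2\times2$ matrix with columns $\sqrt{\pi_\pm}\,\phi^\pm$, written in state coordinates, and let $V$ have columns $\sqrt{\pi_\pm}\,v^\pm$. Equip such matrices with the inner product $\mathrm{tr}(U'\,\mathrm{diag}(\xi^0)\,V)$. Then $\Lambda V$ is orthogonal to $U$ and to $\Lambda U$. The two pairs \eqref{brpair} have the same Gram matrix, so the angle between $U$ and $V$ has sine $1/\aBR$. These facts are preserved if $U$ and $V$ are multiplied on the right by the same Euclidean orthogonal matrix. We use this freedom with part (3) in mind.

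Write $U=(1,1)'f_1'+(1,-1)'f_2'$. Since $U$ is invertible, $f_1$ and $f_2$ are independent vectors of $\R^2$. Taking their bisector as first axis, we may assume that
\[
f_1=\beta_1(c_1,c_2)',\qquad f_2=\beta_2(c_1,-c_2)',\qquad \beta_1,\beta_2,c_1,c_2>0,\qquad c_1^2+c_2^2=1 .
\]
Now take two disjoint copies of the two-state chain. On copy $k$, let $\xi=c_k^2\xi^0$, and let $\phi$ and $v$ be the $k$-th columns of $U$ and $V$ divided by $c_k$. The stationary distribution with mass $c_k^2/2$ on each state of copy $k$ satisfies \eqref{ratio}. The inner products among $\phi,v,\Lambda\phi,\Lambda v$ equal those among $U,V,\Lambda U,\Lambda V$. So \eqref{blind} holds and the ratio is $\aBR$.

\emph{Part (3).} Suppose that a one-feature problem has the following two properties.
\begin{itemize}
\item[(i)] The law of $\phi(j_1)$ given $i$ depends only on $\phi(i)$.
\item[(ii)] The reward has zero $\xi$-mean on each level set of $\phi$.
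\end{itemize}
Scale $r$ so that $|r(i)|\le1$, and draw the rewards in $\{-1,1\}$. Given $i$, the probability that $(R_1,R_2)=(x_1,x_2)$ is
\[
\tfrac14\big(1+(x_1+x_2)r(i)+x_1x_2\,r(i)^2\big).
\]
By (i) and (ii), the term linear in $r$ contributes nothing to the law of a double sample. This law is therefore the same for $r$ and $-r$. As in part (2), the ratio of the problem is a lower bound on the factor.

Example 1 satisfies (i) and (ii), which settles $\kappa_1\le\kappa\le\kappa_2$. In the problem built for $\kappa>\kappa_2$, we have $\phi=\beta_1\mathbf 1+\beta_2\chi$ and $P\phi=\beta_1\mathbf 1-\beta_2\chi$, where $\chi=(1,-1,-1,1)'$. This gives (i). By \eqref{blind}, $r$ is orthogonal to $\mathbf 1$ and $\chi$, which gives (ii).

For $\kappa<\kappa_1$, take the states $(x,y)\in\{-1,1\}^2$. From $(x,y)$, move to $(y,y)$ with probability $(1+\gamma)/2$ and to $(y,-y)$ otherwise. The distribution $\xi(x,y)=(1+\gamma xy)/4$ is stationary. With $\phi=y$ and $v=x$, the reward is $x-\gamma y$. The conditional mean of $x$ given $y$ is $\gamma y$, so (i) and (ii) hold and the ratio is $1/s$. This equals $\alpha^\star$ at $\kappa=1$. For $\kappa\le\kappa_1$ we have $\alpha^\star\le(1+\rho)/(1-\rho)=(1+\gamma)/s$.

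\emph{Part (4).} By Proposition~\ref{ends}, we only need to compare three explicit functions. First,
\[
\aBR-\alpha_0=\frac{(\alpha_0-\ell)^2}{2\ell},
\]
so $\aBR\ge\alpha_0$, with equality only at $\kappa_2$. Next, for $\kappa<\kappa_1^2$, the identity $a=4\rho/(1-\rho)^2$ gives
\[
\sqrt{\aTD^2-1}-K=\frac{2\rho(1-\kappa\rho)^2}{\sqrt\kappa\,(1-\rho)^2(1-\kappa\rho^2)},
\qquad
\frac{\aBR-1}{\aTD-1}=\frac{(1+1/\kappa)^2(1-\kappa\rho^2)}{(1-\rho^2)^2}.
\]
The first formula shows that $\aTD\ge\alpha_0$, with equality only at $\kappa_1$. This settles the middle regime. The quotient in the second formula, extended by $0$ for $\kappa\ge\kappa_1^2$, is nonincreasing in $\kappa$. It is larger than $1$ at $\kappa_1$ and smaller than $1$ at $\kappa_2$, which settles the outer regimes.
\end{proof}

The weight $t^\star$ requires an upper bound on the mismatch, which may not be available. We can do without one by using the smallest weight that makes the $m\times m$ system sufficiently positive. Say that $t$ {\bf passes} if
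\begin{equation}
\label{test}
\frac{X_t'L\Phi+\Phi'L'X_t}{2(1-\gamma)}\succeq\frac{3-t}{4}\,\Phi'\Xi\Phi .
\end{equation}
Let $\hat t$ be the smallest $t\in[0,1]$ that passes, and let $\hat t=1$ if none does. Condition \eqref{test} is a linear matrix inequality in one scalar variable. It involves only $\gamma$, the matrix $\Phi'\Xi\Phi$, and the matrices of the TD and BR systems.

\begin{proposition}
\label{adaptive}
The mixture $\hat v_{\hat t}$ is always well defined. Simultaneously for all $\kappa$, on every problem with mismatch at most $\kappa$,
\[
\|v-\hat v_{\hat t}\|\le\sqrt2\,\alpha^\star\,\|v-\vopt\| .
\]
If $\kappa\le\kappa_1$, then $\hat t=0$ and the bound holds without the $\sqrt2$.
\end{proposition}
\begin{proof}
Condition \eqref{test} says that $D=\ip{u}{M_tu}\ge(3-t)/4$ for all unit vectors $u\in S$. We first show that $t$ passes whenever $E_t\ge K^2$.

Let $y=Bu$, $y_1=\ip{u}{y}$, $y_2=\|y-y_1u\|$ and $c=-\ip{Au}{Bu}=\|y\|^2-y_1$. By \eqref{G}, $c\le\delta\|Au\|\|Bu\|$. The pairs $(u-y,y)$ and $(u,y)$ have the same Gram determinant, so $\|Au\|^2\|Bu\|^2=c^2+y_2^2$. It follows that $c\le\tau y_2$, that is, $y_1\ge\|y\|^2-\tau y_2$. With $b=ta$, we obtain
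\[
D-1=(a+b)y_1+ab\|y\|^2\ge by_1-Ky_2+a(1+b)(y_1^2+y_2^2)\ge-\frac{b^2+K^2}{4a(1+b)} .
\]
If $K^2\le E_t$, then $b^2+K^2\le(a+b)(1+b)$. Hence $D\ge1-(1+t)/4$, and $t$ passes.

If $\kappa\le\kappa_1$, this gives $\hat t=0$, and Proposition~\ref{ends} concludes. If no $t$ passes, then $\kappa>\kappa_2$ and the method is BR, whose factor is $\alpha^\star$. In the remaining case, $\kappa>\kappa_1$ and $t=\hat t$ passes. Moreover $E_t\le K^2$: for $\kappa\le\kappa_2$ this holds because $t^\star$ passes, and for $\kappa>\kappa_2$ because $E_1<K^2$. Thus $t/(1+t)\le\theta\le1$ in Proposition~\ref{key}.

Let $u\in S$ be a unit vector. If $D\ge1$, then $1+2\theta(D-1)\le2D-1\le D^2$. If $D<1$, then $0<1-D\le(1+t)/4$, so
\[
\theta(1-D)\ge(1-D)-\frac{1-D}{1+t}\ge\frac34-D,
\qquad\text{and}\qquad 1+2\theta(D-1)\le2D-\frac12\le2D^2 .
\]
In both cases $D>0$, and \eqref{keyineq} gives $\|M_t^*u\|^2\le(1+2K^2)D^2$. Lemma~\ref{angle} applies with $\alpha=\sqrt{1+2K^2}\le\sqrt2\,\alpha_0\le\sqrt2\,\alpha^\star$. Since every problem satisfies \eqref{mismatch} for some $\kappa$, the method is always well defined.
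\end{proof}

The closest earlier result is the bound \eqref{old} of \citet{scherrer}, which for TD and BR coincides with the bounds of \citet{yu}. For a given $X$, its constant cannot be lowered without using the reward. Proposition~\ref{mainprop} improves the guarantee by optimizing over $X$, evaluates the optimum in closed form, and shows that nonlinear uses of the same data gain nothing. Scherrer also noted that the direction $(L')^{-1}\Xi\Phi$ returns $\vopt$. That direction requires inverting $L$, and part (2) gives the exact price of using the one-step moments instead.

The mixtures themselves are not new. They are the fixed points of the residual algorithms of \citet{baird}, who also suggested taking the weight as small as stability allows. \citet{johns} gave least-squares versions, a geometric interpretation and favorable experiments. To our knowledge, the optimal weight, its optimality among all moment methods and the guarantee for the test \eqref{test} are new. The idea of certifying a TD solution by a linear matrix inequality is due to \citet{kolter}. He changes the distribution $\xi$ until his inequality holds, and obtains the factor $(1+\gamma\sqrt\kappa)/(1-\gamma)$, where the norm and $\kappa$ refer to the new distribution. Our method keeps the given norm, and its factor is of smaller order than $1/(1-\gamma)$ when $\gamma$ and $\kappa$ tend to $1$.

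Earlier lower bounds concluded that TD is optimal up to constants. \citet{mou} proved this on-policy, for sample sizes much smaller than the state space. \citet{amortila} proved it off-policy, over classes of problems defined by the quantities in the error bound of TD itself. Parts (2) and (3) use the same principle of indistinguishable problems. Our classes are defined by a condition on $(P,\xi)$ alone, and the conclusion differs: TD stops being optimal at $\kappa_1$, before it loses its guarantee at $\kappa_1^2$.

\section{A Numerical Comparison}
\label{numbers}

Let $H=1/(1-\gamma)$. As $\gamma\to1$, we have $\kappa_1-1\sim\sqrt{2/H}$ and $\kappa_2\to3+2\sqrt2$. For long horizons, the range in which a strict mixture beats both methods thus tends to the whole interval $1<\kappa<3+2\sqrt2$.

The gain over the better of the two is unbounded. Take $\gamma\ge2/3$ and $\kappa=\kappa_1^2$. Then $K^2=4\ell\le\ell^2-1$, so we are in the middle regime, and
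\[
\aTD=\infty,\qquad \aBR>H,\qquad \alpha^\star=\sqrt{8H-3}.
\]
The parameter-free mixture has factor at most $4\sqrt H$ there. Table~\ref{tab} evaluates the formulas at other points. It shows that a small weight on BR can be enough.

\begin{table}[ht]
\centering
\begin{tabular}{ll|rrr|l}
$\gamma$&$\kappa$&TD&BR&$\alpha^\star$&$t^\star$\\\hline
0.99&1&7.1&99.5&7.1&0\\
0.99&1.1&10.6&99.7&10.6&0\\
0.99&1.3&92.3&101.2&26.1&0.012\\
0.99&1.5&$\infty$&103.6&40.4&0.036\\
0.99&3&$\infty$&132.3&114.3&0.33\\
0.99&10&$\infty$&299.0&299.0&1\\
0.9999&1.03&$\infty$&10001.7&295.6&0.00017
\end{tabular}
\caption{Worst-case factors from Propositions~\ref{ends} and~\ref{mainprop}. For $\gamma=0.99$, $\kappa_1\approx1.153$ and $\kappa_2\approx5.87$.}
\label{tab}
\end{table}

\section{Conclusion and Future Work}

In the worst case over problems with a given mismatch, the choice between TD and BR has an exact answer. One should use TD up to $\kappa_1$, BR from $\kappa_2$ on, and the mixture $X_{t^\star}$ in between. No other use of the same moments has a better guarantee, and not knowing the mismatch costs at most a factor $\sqrt2$.

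Some questions remain open. For $1<\kappa<\kappa_1$, we have determined the best factor of general double-sampling methods only up to a factor $1+\gamma$. Our lower bound for these methods uses noisy rewards, whereas the one for moment methods does not. We also do not know whether the $\sqrt2$ in Proposition~\ref{adaptive} can be removed.

Finally, like \eqref{old}, our results concern exact expectations and ignore sampling error. The mixtures share with BR the need for double samples when transitions are random. Methods that follow longer trajectories, or that identify individual states, have more information and are not subject to our lower bounds. A natural next step is to choose the weight so as to balance the factor $\alpha^\star$ against the sampling error.

\end{document}
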